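# THE PARAMETER-SHARING GRAPH SETS THE GROKKING TIME OF WIDE BILINEAR EXPERTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sending examples with a common rule to a common expert has been observed to shorten grokking. The existing explanation supplies the rule's features in advance and confines memorization to separate parameters. We remove both idealizations and determine the grokking time to leading order.

Our model is a wide bilinear mixture of experts that learns $y=g_r(x)+h_c(x') \bmod M$, for unknown tables on $p$ operands, by gradient flow on a logistic margin loss. The initialization scale and the weight decay $\lambda<1/2$ are fixed. Each observed pair of rules contributes a fixed number of random matchings of operands. A route defines a finite *sharing graph*, which we assume is connected and has more edges than vertices.

As $p\to\infty$, the model first reaches an asymptotically optimal memorizing solution. Its relative held-out error then falls from 1 to 0 at time $(1+o(1))\log p/(2\gamma)$, for all rule combinations at once. Here $\gamma$ is the gap between the spectral radii of the sharing graph and of its universal cover, at edge weights that solve a maximum-entropy problem. On balanced designs, computation-aligned routing is strictly faster than every such route that splits a rule. Splitting all rules evenly over $K$ experts costs a factor that tends to $\sqrt K$ as the number of matchings grows. Finally, a straight-through top-1 router with one logit vector per group of matchings keeps its initial route until after generalization.

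## 1 INTRODUCTION

A network that groks fits its training set long before it predicts new examples (Power et al., 2022). A standard account is that a memorizing circuit forms first, and that weight decay gradually replaces it with a cheaper generalizing circuit (Nanda et al., 2023; Varma et al., 2023). To turn this account into a prediction, one must identify the memorizing circuit and compute how fast its competitor grows while it is in place.

Anonymous (2027) showed that the answer depends on which examples share parameters. Their method, COMROUTE, encourages a mixture of experts (MoE) to route examples with a common rule together, and it shortens grokking on a factorial modular task. Their theory uses fixed features, a fixed route, vanishing initialization, and one private memory coordinate per example. The residual left by memorization is then the same for every route. When a network memorizes with its ordinary weights, however, pooling examples helps both circuits. It is then unclear whether alignment should win, or by how much.

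We answer these questions for a wide bilinear MoE on the same factorial task, with logistic loss and a sparse random training set. All features are learned from Gaussian initialization at a fixed scale, and no parameter is reserved for memorization. For routes whose sharing graph is connected and has more edges than vertices, we prove three results as the number $p$ of operands grows.

1. Held-out error has a sharp transition at time $\log p/(2\gamma_\pi)$, where $\gamma_\pi$ is an explicit spectral gap of the route $\pi$ (Theorem 1).
2. On balanced designs, the aligned routes are exactly the maximizers of $\gamma_\pi$. With many examples per parameter vector, the cost of fragmentation follows a square-root law (Theorem 3).
3. A straight-through router with group-level logits does not repair a fragmented route before the transition (Theorem 4).

The mechanism is geometric. View parameter vectors as vertices and training examples as edges. This graph is locally a tree, and for a long time training behaves as if it were an infinite tree. On a tree every labeling is equally easy to fit, so this phase is pure memorization. It drives the residuals to values at which the tree's spectral radius exactly cancels weight decay. The finite graph also has cycles, and the true labels are consistent around all of them. This gives it a larger top eigenvalue than the tree. The corresponding direction starts with a $1/p$ share of the squared norm and grows at a rate set by the difference.

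## 2 ANALYSIS OF PARAMETER SHARING WITH LEARNED FEATURES

This section states the model and the results. The proofs are in Appendices A–G.

### 2.1 Task, training, and generalization time

**Definition 1 (Routed bilinear model).** Let $\mathcal R$ and $\mathcal C$ be finite sets of row and column rules. A set of *observed cells* in $\mathcal R\times\mathcal C$ meets every rule. At cell $(r,c)$, operands $x,x'\in[p]$ have label

$$y=g_r(x)+h_c(x')\bmod M,$$

where $M\ge2$ and the tables $g_r,h_c:[p]\to\mathbb Z_M$ are arbitrary.

Each observed cell contributes $q$ *slices*. Slice $e$ consists of the $p$ examples $(x,\sigma_e(x))$, where the $\sigma_e$ are independent uniform permutations. We write $\mathcal S$ for the set of slices.

There are $K_1$ row experts and $K_2$ column experts. A *copy* is a pair (expert, rule) on one side. Copy $v$ stores a trainable vector $w_{v,x}\in\mathbb C^m$ for every operand $x$. A *route* $\pi$ assigns to each slice $e$ a copy $u_e$ of its row rule and a copy $v_e$ of its column rule. With $\omega=\exp(2\pi\sqrt{-1}/M)$, the prediction and margin through copies $(u,v)$ are

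$$\widehat y=\langle w_{u,x},w_{v,x'}\rangle,\qquad z=\operatorname{Re}(\omega^{-y}\widehat y).$$

A route is *aligned* if it uses exactly one copy of each rule. Otherwise it *splits* a rule.

**Assumption 1 (Training and initialization).** *Stack the $n$ trainable vectors as the rows of $W$, and let $m\ge 2n$. Training is gradient flow on*

$$J(W)=\sum_{a}\ell(z_a)+\frac\lambda2|W|^2,\qquad \ell(z)=\log(1+e^{-z}),\qquad 0<\lambda<\tfrac12, \tag{1}$$

*where $a$ ranges over training examples and $|\cdot|$ is the Frobenius norm. The entries of $W(0)$ are independent circular complex Gaussians of variance $\alpha^2/m$, independent of the data. As $p\to\infty$, only $m$, $M$ and the tables may vary with $p$.*

Each vector occurs in a bounded number of examples, so the two terms of (1) act on it with comparable force.

The *sharing graph* $G_\pi$ is the bipartite multigraph whose vertex set $V$ consists of the used copies, with an edge $u_ev_e$ for each slice. The degree of a copy is its *load*.

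**Assumption 2 (Admissible route).** *$G_\pi$ is connected and $|\mathcal S|>|V|$.*

If this fails, the graph of training examples is disconnected with probability tending to one. The data then leave the relative phases of its components undetermined.

**Definition 2 (Generalization time).** Fix a minimizer $s\in[0,\infty)^V$ of

$$j(s)=\sum_e\ell(s_{u_e}s_{v_e})+\frac\lambda2|s|^2 .$$

Its entries are positive (Lemma 7), and they give the final scale of the outputs. For a used row copy $u$ and a used column copy $v$, set

$$\mathcal E_{uv}(t)=\frac1{p^2}\sum_{x,x'}\Big|\frac{\widehat y(t)}{s_us_v}-\omega^{y}\Big|^2,\qquad T_\pi(\delta)=\inf\{t:\max_{u,v}\mathcal E_{uv}(t)\le\delta\}.$$

The pairs $(u,v)$ cover all unobserved cells. In an observed cell, the training examples form a vanishing fraction of the sum.

### 2.2 The memorizing residual and the growth rate

The *residual* at margin $z$ is $b(z)=-\ell'(z)=1/(1+e^z)$. For edge weights $b\in[0,1]^{\mathcal S}$, let $\Lambda(b)$ be the spectral radius of the weighted adjacency matrix of $G_\pi$. Let $\rho(b)$ be the spectral radius of its weighted universal covering tree.

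**Definition 3 (Growth rate).** Let $\mathsf H(b)=-\sum_e[b_e\log b_e+(1-b_e)\log(1-b_e)]$. Define

$$b^*=\arg\max\{\mathsf H(b):\rho(b)\le\lambda\},\qquad \gamma_\pi=\Lambda(b^*)-\rho(b^*). \tag{2}$$

This is a finite-dimensional convex problem. Its solution is unique, and Lemmas 6 and 7 give $0<b_e^*\le\lambda$, $\rho(b^*)=\lambda$ and $\gamma_\pi>0$. Let $z_e^*>0$ be the margin with residual $b_e^*$.

### 2.3 First passage and the effect of the route

**Theorem 1 (Sharp grokking time).** *Under Assumptions 1 and 2, put*

$$T_\pi=\frac{\log p}{2\gamma_\pi}$$

*and fix $\epsilon\in(0,1)$. The following limits hold in probability as $p\to\infty$.*

*(i) Memorization. At any deterministic times $t_p\to\infty$ with $t_p\le(1-\epsilon)T_\pi$,*

$$\frac1p\sum_e\sum_{a\in e}|\widehat y_a-z_e^*\omega^{y_a}|\to0,\qquad \frac Jp\to\mathsf H(b^*).$$

*This value is optimal among solutions that do not generalize. If parameters have mean margin $o(1)$ over all $p^2$ operand pairs, for every pair of used copies, then $J/p\ge\mathsf H(b^*)-o(1)$.*

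*(ii) Plateau. For all $u,v$, uniformly over $t\le(1-\epsilon)T_\pi$, we have $p^{-2}\sum_{x,x'}|\widehat y|^2\to0$ and hence $\mathcal E_{uv}(t)\to1$.*

*(iii) Generalization. For all $u,v$, uniformly over $t\ge(1+\epsilon)T_\pi$, we have $\mathcal E_{uv}(t)\to0$ and $J/p\to j(s)<\mathsf H(b^*)$.*

*In particular, $T_\pi(\delta)/T_\pi\to1$ for every $\delta\in(0,1)$.*

The times in (i) may diverge arbitrarily slowly, so the normalized objective is asymptotically flat for almost the whole delay. The leading term of the delay depends on neither $\alpha$ nor $\delta$. It is also the same for every rule, however unequal the loads.

Classification accuracy is delayed as well, although we locate its transition only within a factor of two.

**Proposition 2 (Accuracy).** *Under Assumptions 1 and 2, let $M$ be fixed and $m=O(p)$. Predict the label whose root of unity is nearest to $\widehat y$. Training accuracy tends to 1 at the times in Theorem 1(i). Expected held-out accuracy tends to $1/M$ at any deterministic times $t_p\le(\frac12-\epsilon)T_\pi$. Held-out accuracy tends to 1 after $(1+\epsilon)T_\pi$.*

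We now compare routes. Call the design *balanced* if every row rule lies in $n_1$ observed cells and every column rule lies in $n_2$. All aligned routes have the same sharing graph, and we write $\gamma_A$ for their rate. Define

$$\kappa(d_1,d_2)=\frac{\sqrt{d_1d_2}}{\sqrt{d_1-1}+\sqrt{d_2-1}}.$$

**Theorem 3 (Optimality of alignment and the square-root law).** *Let $\lambda<1/2$ and let $\pi$ be admissible. Write $D_1,D_2$ for its largest row and column loads, and $\bar d_1,\bar d_2$ for the mean loads.*

*(i) We have*

$$\sqrt{\frac{\bar d_1\bar d_2}{D_1D_2}}\;\kappa(D_1,D_2)\le1+\frac{\gamma_\pi}\lambda\le\kappa(D_1,D_2). \tag{3}$$

*Equality holds on the right if and only if the loads are constant on each side.*

*(ii) On a balanced design, $\gamma_\pi<\gamma_A$ whenever $\pi$ splits a rule.*

*(iii) On a fixed balanced design, let $q\to\infty$ along admissible routes whose loads on side $i$ are all $(1+o(1))n_iq/K_i$. Then*

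$$\frac{T_\pi}{T_A}\longrightarrow\frac{\sqrt{K_1/n_1}+\sqrt{K_2/n_2}}{\sqrt{1/n_1}+\sqrt{1/n_2}}. \tag{4}$$

*The limit is $\sqrt K$ when $K_1=K_2=K$.*

In the private-memory model, dividing a rule's training mass by $K$ divides its growth rate by at least $K$. The square root in (4) appears because memorization also responds to the route. Suppose all loads equal $d$. The consistent signals of $d$ examples add to $d\,b^*$, but memorization lowers the residual to $b^*=\lambda/(2\sqrt{d-1})$. Only a factor of order $\sqrt d$ remains.

For scale, the benchmark of Anonymous (2027) has mean aligned loads near $(64,80)$. Leaving one cell per row copy gives $(20,80)$, and the constant-load formula gives a slowdown of about 1.6. Linear scaling would give at least 3.2, while the reported slowdown for their smallest Transformer is 1.4. This is only an illustration, since that experiment lies outside our assumptions.

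### 2.4 Aligned routing versus a learned router

A trainable router might remove redundant copies without help. To examine this, partition the slices into *groups*, separately on each side. Each group has a logit vector $\theta$ and uses the expert $\arg\max_k\theta_k$.

Let $P=\operatorname{softmax}(\theta)$. Let $z_a^{(k)}$ be the margin that example $a$ would have with expert $k$ on that side. The straight-through update (Bengio et al., 2013) for $J/p$, with fixed learning rate $\nu>0$, is

$$\dot\theta_k=\nu P_k\Big(F_k-\sum_lP_lF_l\Big),\qquad F_k=\frac1p\sum_{a\in\text{group}}b(z_a)\,z_a^{(k)}. \tag{5}$$

The experts follow (1) under the current route.

**Theorem 4 (Memorization locks the route).** *Suppose Assumption 1 holds. Let the initial logits be independent of $p$, have unique maximizers, and define an admissible route $\pi_0$. There is $c>0$ such that, with probability tending to one, no routing decision changes before time $(1+c)T_{\pi_0}$. Hence, for every $\delta\in(0,1)$, the generalization time is $(1+o(1))T_{\pi_0}$ in probability.*

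The COMROUTE penalty vanishes exactly when each group has a single routing distribution. Taking the groups to be the rules is therefore its hard-constraint version, and this gives an aligned route.

Without grouping, each slice has its own logits. If these start as independent standard Gaussians, every slice is assigned uniformly at random. On a connected balanced design, the hypotheses of Theorem 3(iii) then hold with probability tending to one as $q\to\infty$. Thus, taking $p\to\infty$ and then $q\to\infty$, grouping by rule accelerates the learned router by exactly the factor (4).

## 3 RELATED WORK

**Provable grokking.** Lyu et al. (2024) prove a kernel-to-rich transition for large initialization and small weight decay. Boursier et al. (2025) describe the limit of vanishing decay, and Xu et al. (2026) give end-to-end bounds for ridge regression. Gning & Dohmatob (2026) obtain precise plateau lengths when a given weak feature competes with separate nuisance weights. Pracher et al. (2026) argue that the residual left by decay drives feature learning, and compute a delay under one-mode and adiabatic approximations. That residual mechanism is also central to Anonymous (2027), from whom we take the task and the comparison of routes. Here both circuits are learned in the same parameters, and the delay diverges with problem size while $\alpha$ and $\lambda$ stay fixed.

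**Routing.** Smithline & Mascioli (2026) observe that frozen random routing delays grokking relative to learned routing in a small Transformer. Our router does not read hidden states, and it shows no such difference. Yoon et al. (2026) note that standard top-$k$ training does not evaluate unexecuted routes. In Theorem 4 every expert is evaluated and the route still persists, because the other experts have not memorized the example.

**Covers and spectra.** The gap between a graph and its covering tree goes back to Kesten (1959). Our training graph is a random lift, whose spectrum was determined by Bordenave & Collins (2019). The same spectral radii govern $L^2$ cutoff for random walks on Ramanujan graphs (Lubetzky & Peres, 2016). Vector solutions built on trees appear in Csóka et al. (2015) and Fan & Montanari (2017). A multiplier that settles at a spectral edge is familiar from spherical spin models (Cugliandolo & Dean, 1995). Abdalla et al. (2022) prove eventual synchronization of a related flow on expanders.

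Our proof borrows the word-exposure argument of Broder & Shamir (1987), the variational inequality of Donsker & Varadhan (1975), and the relative-energy method (Dafermos, 1979).

## 4 CONCLUSION

In wide bilinear experts trained on random matchings, memorization is training on the universal cover of the sharing graph. Generalization grows at the rate by which the graph's spectral radius exceeds that of the cover. This determines the grokking time of every admissible route, shows that alignment is optimal on balanced designs, and explains why the router (5) does not find it unaided.

## AI USE STATEMENT

An AI system produced the results and text of this paper. No numerical experiments were run.

## A PROOF CONVENTIONS

**Guide to the proofs.** Appendix B removes the labels and records the basic identities. Appendix C solves training on the cover. Appendix D shows that the finite model follows that solution until time $(1-\epsilon)T_\pi$. Appendix E shows that generalization must follow shortly afterward. Appendices F and G treat the comparison of routes and the learned router.

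Write $\gamma=\gamma_\pi$ and $T=T_\pi$. Constants $c,C>0$ may depend on the fixed model and on fixed exponents $\mu,\mu'$, but never on $p$, $m$ or $t$. We write $w\cdot w'=\operatorname{Re}\langle w,w'\rangle$, and $(\cdot,\cdot)$ for the real Frobenius product.

**Three graphs.** Let $\mathbb F$ be the free group on $\mathcal S$. It acts on $[p]$ through $e\mapsto\sigma_e$ and on itself by left multiplication. For a set $Z$ carrying an action, form the graph on $V\times Z$ with edges joining $(u_e,x)$ to $(v_e,ex)$.

Taking $Z$ to be a point, $[p]$, or $\mathbb F$ gives $G_\pi$, the training graph, or an infinite graph $G_\infty$. Their weighted adjacency operators are $A_1(b)$, $A_p(b)$ and $A_\infty(b)$. Vectors on $V$ and weights on $\mathcal S$ are lifted without change of notation. Lifting a Perron vector shows that $\|A_p(b)\|=\Lambda(b)$ for positive $b$.

A nonempty nonbacktracking walk spells a nontrivial reduced word. Hence $G_\infty$ is a disjoint union of universal covers, and $\|A_\infty(b)\|=\rho(b)$. For the same reason,

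$$(u,g)\text{ and }(u',g)\text{ lie in different components of }G_\infty\text{ when }u\ne u'. \tag{6}$$

Call a bounded operator on $\ell^2(V\times\mathbb F)$ *invariant* if it commutes with right translations. On invariant operators, $\tau(L)=\sum_vL((v,1),(v,1))$ is a positive trace.

**External results.** We use the following facts.

* **(F1)** If $g_1,g_2\in\mathbb F$ generate a free subgroup of rank two, then for all $f\in\ell^2(\mathbb F)$,
$$\sum_{k=1,2}\sum_h|f(g_kh)-f(h)|^2\ge(4-2\sqrt3)\|f\|^2$$
(Kesten, 1959).
* **(F2)** Let $\Pi$ project onto functions that are constant on each fiber $\{v\}\times[p]$. For fixed $b$, the largest eigenvalue of $A_p(b)$ on $\ker\Pi$ tends to $\rho(b)$ in probability (Bordenave & Collins, 2019, Theorem 2 of the arXiv version).
* **(F3)** Let $\Omega$ be the event that all $n$ singular values of $W(0)$ lie in $[\alpha/4,2\alpha]$. Since $m\ge2n$, standard Gaussian estimates give $\mathbb P(\Omega)\to1$ (Aubrun & Szarek, 2017, Chapter 6).
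* **(F4)** The $(D_1,D_2)$-biregular tree, with $D_1,D_2\ge2$, has spectral radius $\sqrt{D_1-1}+\sqrt{D_2-1}$. This is also the top of the spectral measure at each vertex (Mohar & Woess, 1989).

## B EXACT REDUCTION

For copies of row rule $r$, multiply $w_{u,x}$ by $\omega^{-g_r(x)}$. For copies of column rule $c$, multiply $w_{v,x'}$ by $\omega^{h_c(x')}$. This unitary change of coordinates preserves gradient flow and the law of $W(0)$, and it turns every target into 1. The tables play no further role, so $g,h$ will denote group elements.

An example is now an edge $a=ij$ with margin $z_a=w_i\cdot w_j$. Let $B(t)$ be the adjacency matrix with weights $b(z_a(t))\in(0,1)$. Then

$$\dot W=(B-\lambda)W. \tag{7}$$

Since $zb(z)\le1$, we have $\frac12\frac d{dt}|w_i|^2\le|\mathcal S|-\lambda|w_i|^2$. Therefore

$$\sup_{t,i}|w_i(t)|\le C\quad\text{on }\Omega. \tag{8}$$

Let $\mathsf d(z,z')=\ell(z)-\ell(z')-\ell'(z')(z-z')\ge0$. On bounded sets it is comparable to $(z-z')^2$. The quantity $\ell(z')+b(z')z'$ is the binary entropy of $b(z')$. So, for any slice margins $z'_e$ with residuals $b'_e$,

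$$J(W)=p\,\mathsf H(b')+\sum_a\mathsf d(z_a,z'_a)+\tfrac12\big(W,(\lambda-A_p(b'))W\big). \tag{9}$$

**Lemma 5 (Logarithmic growth).** *Let $B(t)$ be symmetric with nonnegative entries, and let $\dot\eta=(B-\lambda)\eta$. Suppose $\eta(0)\ge0$ is positive on the finite support of a vector $f\ge0$. Then*

$$\frac d{dt}\sum_if_i^2\log\eta_i\ge f^\top(B-\lambda)f.$$

*Proof.* We have $\eta(t)\ge e^{-\lambda t}\eta(0)$ entrywise. The derivative equals $\sum_{i,j}B_{ij}f_i^2\eta_j/\eta_i-\lambda|f|^2$. Discard the terms with $j$ outside the support, and use $f_i^2\eta_j/\eta_i+f_j^2\eta_i/\eta_j\ge2f_if_j$. □

**Lemma 6 (Positive gap).** *If all weights $b_e$ are positive, then $\rho(b)<\Lambda(b)$.*

*Proof.* Let $\phi>0$ be the Perron vector of $A_1(b)$. For finitely supported real $f$ on $G_\infty$,

$$\big\langle\phi f,(\Lambda(b)-A_\infty(b))\phi f\big\rangle=\sum_{\text{edges }ij}b_{ij}\phi_i\phi_j(f_i-f_j)^2 .$$

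The fundamental group of $G_\pi$ has rank $|\mathcal S|-|V|+1\ge2$. Each $v$ therefore has two closed walks whose words generate a free subgroup of rank two. Apply (F1) to $f(v,\cdot)$, and apply Cauchy–Schwarz along the lifts of these two walks. Summing over $v$ shows that the right side is at least $c\|\phi f\|^2$. □

**Lemma 7 (The two optimizers).** *The maximizer $b^*$ is unique, with $0<b_e^*\le\lambda$ and $\rho(b^*)=\lambda$. The vector $s$ is positive. The residuals $b^\circ_e=b(s_{u_e}s_{v_e})$ satisfy*

$$A_1(b^\circ)s=\lambda s,\qquad j(s)=\mathsf H(b^\circ)<\mathsf H(b^*).$$

*Proof.* The feasible set in (2) is compact and convex, and it contains a positive vector. Entropy is strictly concave with infinite slope at zero, so $b^*$ is unique and positive. Also $b_e^*\le\rho(b^*)\le\lambda<1/2$. If the constraint were slack, slightly increasing $b^*$ would raise the entropy.

Taking absolute values does not increase $j$, so $s$ minimizes $j$ over $\mathbb R^V$. Stationarity gives $A_1(b^\circ)s=\lambda s$. The Hessian of $j$ at zero is $\lambda-A_1(\frac12\mathbf 1)$, which has a negative eigenvalue. Thus $s\neq0$, and connectivity gives $s>0$ and $\Lambda(b^\circ)=\lambda$.

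Identity (9) on $G_\pi$ gives $j(s)=\mathsf H(b^\circ)$. By Lemma 6, $\rho(b^\circ)<\lambda$. So $b^\circ$ is feasible in (2) and differs from $b^*$. □

## C MEMORIZATION ON THE COVER

Define the *cover flow* of invariant operators $\Psi$, with rows $\psi_i$, by

$$\dot\Psi=(A_\infty(\bar b)-\lambda)\Psi,\quad \Psi(0)=\alpha I,\quad \bar z_e=\psi_{u_e,1}\cdot\psi_{v_e,e},\quad \bar b_e=b(\bar z_e). \tag{10}$$

The vector field is locally Lipschitz in operator norm and has linear growth, so the solution is global. Its entries are nonnegative, and each row is supported in its own component. The proof of (8) bounds the rows uniformly. Equation (10) then bounds their first two derivatives. Put

$$J_\infty=\sum_e\ell(\bar z_e)+\frac\lambda2\sum_v|\psi_{v,1}|^2 .$$

**Lemma 8 (Settling on the cover).** *As $t\to\infty$, we have $\sup_i|\dot\psi_i|\to0$, $J_\infty\to\mathsf H(b^*)$, and $\bar z\to z^*$.*

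*Proof.* Invariance gives $\dot J_\infty=-\sum_v|\dot\psi_{v,1}|^2$. The right side is integrable and Lipschitz, so it tends to zero. Let $L=\lim J_\infty$. The computation behind (9) gives

$$J_\infty=\mathsf H(b')+\sum_e\mathsf d(\bar z_e,z'_e)+\tfrac12\tau\big((\lambda-A_\infty(b'))\Psi\Psi^\top\big). \tag{11}$$

Take $b'=\bar b(t)$. The last term equals $-\frac12\sum_v\dot\psi_{v,1}\cdot\psi_{v,1}$, which tends to zero. Hence $\mathsf H(\bar b(t))\to L$.

Let $\hat b$ be a limit point of $t^{-1}\int_0^t\bar b$. Concavity gives $\mathsf H(\hat b)\ge L$. To see that $\hat b$ is feasible, fix $f\ge0$ with finite support $F$ and set $\eta=\Psi\mathbf 1_F$. Its entries are bounded uniformly in time. Integrate Lemma 5 and divide by $t$ to obtain

$$f^\top(A_\infty(\hat b)-\lambda)f\le0 .$$

Thus $\rho(\hat b)\le\lambda$, and so $L\le\mathsf H(b^*)$.

Now take $b'=b^*$ in (11). The trace term is nonnegative because $\lambda-A_\infty(b^*)\succeq0$. It follows that $L=\mathsf H(b^*)$ and $\mathsf d(\bar z_e,z^*_e)\to0$. □

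## D TRACKING THE COVER FOR LOGARITHMIC TIME

Apply the cover's residuals to the finite graph:

$$\dot\Phi=(A_p(\bar b)-\lambda)\Phi,\qquad\Phi(0)=I,\qquad\bar W=\Phi W(0).$$

By Lemma 8, $\Lambda(\bar b(t))-\lambda\to\gamma$. Hence, for every $\mu>\gamma$,

$$\|\Phi(t)\|\le Ce^{\mu t}. \tag{12}$$

The estimates in this appendix remain valid if unused copies are included as isolated vertices. We use this in Appendix G.

For copies $u,v$, an operand $x$, an element $g\in\{1\}\cup\mathcal S$, and $k,l\in\{0,1\}$, define the *discrepancy*

$$\big|\langle\partial_t^k\bar w_{u,x},\partial_t^l\bar w_{v,gx}\rangle-\partial_t^k\psi_{u,1}\cdot\partial_t^l\psi_{v,g}\big|.$$

Let $\chi(x)=\min(x,x^2)$, and let $\Theta(t)$ be the sum of $\chi$ over these $O(p)$ discrepancies. Note that $\chi(x+x')\le4\chi(x)+4\chi(x')$ for $x,x'\ge0$.

**Lemma 9 (Contribution of cycles).** *For every $\mu>\gamma$, $\mathbb E\,\Theta(t)\le Ce^{2\mu t}$.*

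*Proof.* We first show that a nontrivial reduced word $h$ satisfies

$$\mathbb P(hx=x)\le2|h|^2/p. \tag{13}$$

This is trivial if $|h|>p/2$. Otherwise, expose the path of $x$ one letter at a time. While the visited points are distinct, the next step has not been exposed, because the word is reduced. It hits a visited point with probability at most $|h|/(p-|h|)$. A union bound proves (13).

Put $N=\alpha^2(\partial_t^k\Phi)(\partial_t^l\Phi)^\top$ and $N_\infty=(\partial_t^k\Psi)(\partial_t^l\Psi)^\top$. Expand each propagator as $e^{-\lambda t}$ times its time-ordered series. Both operators become absolutely convergent sums over walks. Walks lift uniquely, so

$$N((u,x),(v,gx))=\sum_{h:\,hx=gx}N_\infty((u,1),(v,h)). \tag{14}$$

The term $h=g$ is the cover value. Call the sum of the absolute values of the other terms the *cycle error*.

A walk from $(u,1)$ to $(v,h)$ has at least $|h|$ steps. Multiply every edge weight by $e^\beta$ and project the walks to $G_\pi$. Each time derivative contributes one factor dominated entrywise by $A(\bar b)+\lambda$. For sufficiently small $\beta>0$, this gives

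$$\sum_he^{\beta|h|}|N_\infty((u,1),(v,h))|\le C\exp\Big(2\int_0^t\big[e^\beta\Lambda(\bar b)-\lambda\big]\Big)\le Ce^{2\mu t}.$$

By (13) applied to $g^{-1}h$, each cycle error has expectation at most $Ce^{2\mu t}/p$.

Now condition on the permutations. For $i=(u,x)$ and $j=(v,gx)$, the inner product in the discrepancy has mean $N(i,j)$. Its standard deviation is

$$\varsigma=\alpha^2|\partial_t^k\Phi_i|\,|\partial_t^l\Phi_j|/\sqrt m\le(C+\xi)/\sqrt m,$$

where $\xi$ is the sum of two diagonal cycle errors. The expected value of $\chi$ at its absolute fluctuation is at most $\min(\varsigma,\varsigma^2)\le C(1/m+\xi)$. Summing over all discrepancies gives $\mathbb E\,\Theta\le C(p/m+e^{2\mu t})$. □

A direct Lipschitz estimate would amplify these errors too quickly to reach time $T$. The next lemma shows that they grow no faster, in exponential rate, than the generalizing direction itself.

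**Lemma 10 (Tracking).** *Let $D=W-\bar W$. For every $\mu>\gamma$,*

$$\mathbb E\Big[\mathbf 1_\Omega\sup_{t\ge0}e^{-2\mu t}|D(t)|^2\Big]\le C. \tag{15}$$

*Moreover, for all $u,v$, all $g\in\{1\}\cup\mathcal S$ and all $t$,*

$$\mathbb E\Big[\mathbf 1_\Omega\,\frac1p\sum_x\big|\langle w_{u,x},w_{v,gx}\rangle-\psi_{u,1}\cdot\psi_{v,g}\big|\Big]\le\frac{Ce^{\mu t}}{\sqrt p}. \tag{16}$$

*Proof.* Work on $\Omega$. Put $\bar S=\lambda-A_p(\bar b)$ and $E=B-A_p(\bar b)$, so that $E$ has edge weights $E_a=b(z_a)-\bar b_a$. Then $\dot D=-\bar SD+EW$ and $D(0)=0$. For $\mu'>0$ define

$$\mathcal L_{\mu'}=\sum_a\mathsf d(z_a,\bar z_a)+\tfrac12(D,\bar SD)+\mu'|D|^2 .$$

The derivatives of its first two terms are, respectively,

$$-(EW,\dot W)+\sum_a\dot{\bar b}_a(z_a-\bar z_a),\qquad(\bar SD,\dot D)-\sum_{a=ij}\dot{\bar b}_a\,D_i\cdot D_j .$$

Substituting $\dot W=\dot D+\dot{\bar W}$ yields

$$\dot{\mathcal L}_{\mu'}=-|\dot D|^2+2\mu'(D,\dot D)-\sum_{a=ij}\dot{\bar b}_a\,D_i\cdot D_j+\sum_aR_a, \tag{17}$$

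where

$$R_a=\dot{\bar b}_a(z_a-\bar z_a)-E_a\,(w_i\cdot\dot{\bar w}_j+w_j\cdot\dot{\bar w}_i).$$

Consider a time at which

$$\sup_i|\dot\psi_i|\le\varepsilon,\qquad\Lambda(\bar b)-\lambda\le\mu'. \tag{18}$$

In the following estimates only constants written $C_\varepsilon$ depend on $\varepsilon$. We have $|\dot{\bar z}_a|+|\dot{\bar b}_a|\le C\varepsilon$. Since margins are bounded and $\bar S\succeq-\mu'$,

$$\mathcal L_{\mu'}\ge c\sum_a(z_a-\bar z_a)^2+\frac{\mu'}2|D|^2 . \tag{19}$$

For $a=ij$, let $\zeta_a$ be the sum of the discrepancies of $\langle\dot{\bar w}_i,\bar w_j\rangle$, $\langle\bar w_i,\dot{\bar w}_j\rangle$, $|\dot{\bar w}_i|^2$ and $|\dot{\bar w}_j|^2$. Degrees are bounded, so $\sum_a\chi(\zeta_a)\le C\Theta$. There are two cases.

*Case 1: $\zeta_a>\varepsilon^2$.* Then $|\dot{\bar w}_i|^2$ and $|\dot{\bar w}_j|^2$ are at most $2\zeta_a$. By (8), $|R_a|\le C\sqrt{\zeta_a}\le C_\varepsilon\chi(\zeta_a)$.

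*Case 2: $\zeta_a\le\varepsilon^2$.* Then $|\dot{\bar w}_i|$ and $|\dot{\bar w}_j|$ are at most $2\varepsilon$. Writing $w=\bar w+D$ gives

$$|w_i\cdot\dot{\bar w}_j+w_j\cdot\dot{\bar w}_i-\dot{\bar z}_a|\le\zeta_a+2\varepsilon(|D_i|+|D_j|).$$

The first-order terms cancel:

$$\dot{\bar b}_a(z_a-\bar z_a)-E_a\dot{\bar z}_a=\dot{\bar z}_a\big[\ell'(z_a)-\ell'(\bar z_a)-\ell''(\bar z_a)(z_a-\bar z_a)\big].$$

Since $\ell'''$ is bounded and $|E_a|\le|z_a-\bar z_a|$, Young's inequality gives

$$|R_a|\le C\varepsilon\big[(z_a-\bar z_a)^2+|D_i|^2+|D_j|^2\big]+C_\varepsilon\chi(\zeta_a).$$

The first two terms of (17) sum to at most $\mu'^2|D|^2$, which is at most $2\mu'\mathcal L_{\mu'}$ by (19). Thus, whenever (18) holds,

$$\dot{\mathcal L}_{\mu'}\le(2\mu'+C\varepsilon)\mathcal L_{\mu'}+C_\varepsilon\Theta. \tag{20}$$

Choose $\mu'\in(\gamma,\mu)$, and then $\varepsilon$ with $2\mu'+C\varepsilon\le2\mu$. By Lemma 8, (18) holds after a fixed time $t_0$. On $[0,t_0]$, use (20) with larger constants $\mu_0,\varepsilon_0$ for which (18) always holds. We have $\mathcal L_{\mu'}\le\mathcal L_{\mu_0}$ and $\mathcal L_{\mu_0}(0)\le C\Theta(0)$. Grönwall's inequality on the two intervals gives

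$$\sup_te^{-2\mu t}|D(t)|^2\le C\Theta(0)+C\int_0^\infty e^{-2\mu t}\Theta(t)\,dt .$$

Lemma 9 with exponent $\mu'$ now proves (15).

For (16), use

$$|\langle w_i,w_j\rangle-\langle\bar w_i,\bar w_j\rangle|\le C(|D_i|+|D_j|)+|D_i||D_j|.$$

By Cauchy–Schwarz, the average in (16) is at most $C(\sqrt U+U)$, where $U=(|D|^2+\Theta)/p$. It is also bounded by (8), so it is at most $C\sqrt U$. Take expectations. □

## E PROOFS OF THEOREM 1 AND PROPOSITION 2

*Proof of Theorem 1.* Put $t_1=(1-\epsilon)T$ and choose $\mu>\gamma$ with $(1-\epsilon)\mu<\gamma$. Then $e^{\mu t_1}/\sqrt p\to0$.

**(i).** The two limits follow from (16) and Lemma 8.

For optimality, let $\hat z_e$ be the mean margin over all operand pairs through $(u_e,v_e)$. The matrix $A_p(b^*)$ commutes with $\Pi$, and

$$\tfrac12(\Pi W,A_p(b^*)\Pi W)=p\sum_eb_e^*\hat z_e .$$

Apply (9) with $b'=b^*$, and use (F2) with $\rho(b^*)=\lambda$. Simultaneously for all $W$,

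$$J(W)\ge p\,\mathsf H(b^*)-p\sum_eb_e^*\hat z_e-o(1)|W|^2 .$$

The claim follows because $|W|^2\le2J(W)/\lambda$.

**(ii).** On $\Omega$ we have $|W|\le C\sqrt p$. By (12) and (15), both $\|\bar W\|$ and $|D|$ are $o(\sqrt p)$ in probability, uniformly on $[0,t_1]$. Therefore

$$|WW^*|\le|\bar WW^*|+|DW^*|\le(\|\bar W\|+|D|)\,|W|=o(p).$$

Up to phases, the predictions are entries of $WW^*$. This proves (ii).

**(iii).** We use a nonnegative potential that is almost exhausted during the plateau.

Let $\Gamma$ solve $\dot\Gamma=(B-\lambda)\Gamma$ with $\Gamma(0)=I$, so that $W=\Gamma W(0)$. On $\Omega$, (8) gives $|\Gamma_i|\le4|w_i|/\alpha\le C$. Hence $\eta=\Gamma\mathbf 1$ satisfies $0<\eta_i\le C_0\sqrt p$ at all times. For a positive vector $f$ on $V$, define

$$Q_f(t)=\frac1p\sum_{i\in V\times[p]}f_i^2\log\frac{C_0\sqrt p}{\eta_i(t)}.$$

Every summand is nonnegative. By Lemma 5,

$$\dot Q_f\le-\frac1pf^\top(B-\lambda)f. \tag{21}$$

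Fix $\epsilon'\in(0,1)$ and put $t'=(1-\epsilon')T$. Let $\phi$ be the unit Perron vector of $A_1(b^*)$. Then $Q_\phi(0)=\frac12\log p+\log C_0$, and

$$\frac1p\phi^\top(B-\lambda)\phi\ge\gamma-\frac Cp\sum_a|b(z_a)-b^*_a| .$$

By Lemma 8 and (16), with $\mu$ sufficiently close to $\gamma$, the integral of the last term over $[0,t']$ is $o(\log p)$ in probability. Since $\gamma t'=\frac12(1-\epsilon')\log p$, we obtain

$$Q_s(t')\le CQ_\phi(t')\le(C\epsilon'+o(1))\log p. \tag{22}$$

Here $C$ does not depend on $\epsilon'$. The first inequality uses $\phi>0$ and the nonnegativity of the summands.

Convexity of $\ell$, followed by (7) and (21), gives

$$\begin{aligned}J(W)-p\,j(s)&\le-\sum_{a=ij}b(z_a)(z_a-s_is_j)+\frac\lambda2\big(|W|^2-p|s|^2\big)\\&=\tfrac12\big(W,(\lambda-B)W\big)+\tfrac12s^\top(B-\lambda)s\\&\le-\tfrac14\frac d{dt}|W|^2-\frac p2\dot Q_s .\end{aligned}$$

Integrate from $t'$ to $t_2=(1+\epsilon)T$. Since $J$ is nonincreasing, (8) and (22) give

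$$\frac{J(t_2)}p-j(s)\le\frac{C+Q_s(t')}{\epsilon T}\le\frac{C\epsilon'}\epsilon+o(1).$$

As $\epsilon'$ was arbitrary, $J(t)\le p\,j(s)+o(p)$ in probability, uniformly for $t\ge t_2$.

It remains to turn this bound into predictions. By Lemma 7, the lifted vector $s$ is a top eigenvector of $A_p(b^\circ)$, with eigenvalue $\lambda$. This eigenvalue is simple for $A_1(b^\circ)$. By Lemma 6 and (F2), all other eigenvalues of $A_p(b^\circ)$ are at most $\lambda-c$ with probability tending to one. Identity (9) with $b'=b^\circ$ then gives

$$J(W)-p\,j(s)\ge c\sum_{a=ij}(z_a-s_is_j)^2+c\sum_i|w_i-s_i\xi|^2, \tag{23}$$

where the rows $s_i\xi$ form the projection of $W$ onto the top eigenvector. The vector $\xi\in\mathbb C^m$ is bounded by (8).

Both sums in (23) are $o(p)$. The second shows that $\langle w_i,w_j\rangle-s_is_j|\xi|^2\to0$ in mean square, both over all pairs and over training edges. The first then forces $|\xi|^2\to1$. Hence $\mathcal E_{uv}\to0$ and $J/p\to j(s)$, uniformly for $t\ge t_2$. □

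*Proof of Proposition 2.* The two claims of perfect accuracy follow from Theorem 1, since $M$ is fixed and $z_e^*>0$.

Let $t=t_p\le(\frac12-\epsilon)T$, and choose $\mu>\gamma$ with $e^{2\mu t}=o(\sqrt p)$. By (12) and (15),

$$|WW^*-\bar W\bar W^*|\le2|D|\,\|\bar W\|+|D|^2=o(\sqrt p)$$

in probability. For a uniformly random operand pair with vertices $i,j$, the true and reference predictions therefore differ by $o(m^{-1/2})$ in probability.

The numbers $\Phi_i\cdot\Phi_j$ are nonnegative, and their mean is at most $\|\Phi\|^2/p=o(m^{-1/2})$. By (14), $\alpha|\Phi_{u,x}|\ge|\psi_{u,1}|$. For a used copy the latter is bounded below, because $|\psi_{u,1}|\ge\alpha e^{-\lambda t}$ and $\bar z_e\to z_e^*>0$.

Given the permutations and the pair, $\bar w_i$ and $\bar w_j$ are thus isotropic Gaussian vectors with scales bounded below and correlation $o(m^{-1/2})$. Their normalized inner product, multiplied by $\sqrt m$, converges to a standard circular Gaussian. So the phase of the true prediction is asymptotically uniform. □

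## F PROOF OF THE ROUTE COMPARISON

*Proof of Theorem 3.* Admissibility implies that $D_1,D_2\ge2$ and that they are not both 2. Put $\rho_0=\sqrt{D_1-1}+\sqrt{D_2-1}$ and $\kappa=\kappa(D_1,D_2)$. The identity

$$1/\kappa(d_1,d_2)=\sin\big(\arcsin d_1^{-1/2}+\arcsin d_2^{-1/2}\big)$$

shows that $\kappa(\cdot,\cdot)$ is strictly increasing in each argument on $[2,\infty)^2$, and that $\kappa>1$. By Lemma 7, $1+\gamma/\lambda=\Lambda(b^*)/\lambda$. Each component of $G_\infty$ embeds in the $(D_1,D_2)$-biregular tree with sides preserved.

**(i), lower bound.** By (F4), the constant weight $\lambda/\rho_0$ is feasible in (2). Binary entropy is concave and increasing on $[0,1/2]$, so the mean of $b^*$ is at least $\lambda/\rho_0$. Test $A_1(b^*)$ on a unit vector that is constant on each side and has equal mass on the two sides. This gives $\Lambda(b^*)\ge\sqrt{\bar d_1\bar d_2}\,\lambda/\rho_0$.

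**(i), upper bound.** Let $\mathsf A$ be the adjacency operator of the biregular tree. On its column vertices,

$$k_N(j,j')=\mathsf A^{2N}(j,j')/\mathsf A^{2N}(j,j)$$

is positive semidefinite, has finite range, and depends only on distance. Let $\beta_N\le1$ be its value at distance two. Then

$$D_2+D_2(D_1-1)\beta_N=\frac{\mathsf A^{2N+2}(j,j)}{\mathsf A^{2N}(j,j)}\longrightarrow\rho_0^2$$

by (F4). Hence $\beta_N\to\beta$, where $\beta+(1-\beta)/D_1=\kappa^{-2}$. In particular $\beta<1$.

Let $\phi$ be the unit Perron vector of $A_1(b^*)$. It has squared mass $1/2$ on each side. For column vertices in a common component of $G_\infty$, put $X(j,j')=\phi_j\phi_{j'}k_N(j,j')$, and set all other entries to zero. Then $X$ is bounded, invariant and positive semidefinite, with $\tau(X)=1/2$.

Write $A=A_\infty(b^*)$, and let $d_u$ be the load of $u$. Since $\|A\|=\lambda$,

$$\begin{aligned}\frac{\lambda^2}2\ge\tau(AXA)&=\sum_{u\text{ row}}\Big[\beta_N\Big(\sum_{e\ni u}b^*_e\phi_{v_e}\Big)^2+(1-\beta_N)\sum_{e\ni u}(b^*_e\phi_{v_e})^2\Big]\\&\ge\Lambda(b^*)^2\sum_{u\text{ row}}\phi_u^2\Big[\beta_N+\frac{1-\beta_N}{d_u}\Big].\end{aligned}$$

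The last step uses Cauchy–Schwarz and the eigenvector equation. Let $N\to\infty$ and use $d_u\le D_1$. We obtain $\Lambda(b^*)\le\kappa\lambda$, with strict inequality if some row load is below $D_1$. Exchanging the sides gives strictness if some column load is below $D_2$. If the loads are constant on each side, the two bounds in (3) coincide.

**(ii).** Merging the copies of each rule preserves admissibility. The aligned loads are $n_1q$ and $n_2q$, so $1+\gamma_A/\lambda=\kappa(n_1q,n_2q)$. Every route has $D_i\le n_iq$. If one of these inequalities is strict, use the monotonicity of $\kappa$. Otherwise a split rule makes the loads nonconstant, and the upper bound in (3) is strict.

**(iii).** As both arguments grow, $\kappa(d_1,d_2)\sim(d_1^{-1/2}+d_2^{-1/2})^{-1}\to\infty$. The ratio of the two bounds in (3) tends to one, which gives (4). □

## G PROOF OF THE LEARNED-ROUTER THEOREM

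*Proof of Theorem 4.* Run the experts with the frozen route $\pi_0$, and drive the logits by (5) along that trajectory. This agrees with the learned system until the first tie for a largest logit. It suffices to exclude such a tie before $(1+c)T$.

Fix a group on a side with $K\ge2$ experts. Let $*$ be its initial expert, and put $\Delta=\min_{k\ne*}(\theta_*-\theta_k)$. While $\Delta>0$,

$$P_*\ge1/K,\qquad e^{-\Delta}/K\le1-P_*\le Ke^{-\Delta}.$$

On the cover, the selected expert has score $\bar F(t)=\sum_{e\in\text{group}}\bar b_e\bar z_e\ge0$. By Lemma 8 this tends to a positive limit. Every other expert has score zero, because by (6) the two relevant rows of $\Psi$ have disjoint supports.

Let $\operatorname{err}(t)=\max_k|F_k-\bar F\mathbf 1_{k=*}|$ and $t_1=(1-\epsilon)T$. By (8) and (16),

$$\int_0^{t_1}\operatorname{err}(t)\,dt\to0\quad\text{in probability}.$$

The right side of (5) is linear in $F$ and is at most $2\nu(1-P_*)\max_k|F_k|$ in absolute value. For the cover scores it gives $\dot\theta_*=\nu P_*(1-P_*)\bar F$ and $\dot\theta_k\le0$ for $k\neq*$. So, on $\Omega$ and at almost every time with $\Delta>0$,

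$$\frac d{dt}e^\Delta\ge c\bar F-C\operatorname{err}(t),\qquad\frac d{dt}e^\Delta\ge-C_1 . \tag{24}$$

Since $e^{\Delta(0)}>1$, the first inequality shows that, with probability tending to one, $\Delta>0$ on $[0,t_1]$ and $e^{\Delta(t_1)}>1+c_1t_1$. The second keeps $\Delta$ positive until $(1+c_1/C_1)t_1$.

The constants $c_1$ and $C_1$ do not depend on $\epsilon$, and they can be chosen common to the finitely many groups. Take $\epsilon$ with $(1+c_1/C_1)(1-\epsilon)>1$, and apply Theorem 1. □

## H LIMITATIONS

The results concern gradient flow in a bilinear model with one Fourier output and width at least linear in $p$. They are asymptotic, and they do not describe a Transformer or an adaptive optimizer. The data are unions of a fixed number of random matchings, and routes are constant on slices. Independent sampling, label noise, and dense training sets remain open.

The sharp constant is proved for held-out error. For classification accuracy, Proposition 2 only places the transition between $T_\pi/2$ and $T_\pi$.

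The learned router has group-level logits, reads no hidden state, and is not decayed. Grouping enters as a hard constraint, whereas COMROUTE uses a finite penalty.

Finally, each expert holds a separate table for each rule, so sending everything to one expert is itself an aligned route. Theorem 3 measures the cost of duplicating a rule. It does not show that aligned experts outperform a dense model with the same tables.
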